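# Entropic Affinities: A Short Proof of the Bandwidth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic affinities give each data point the Gaussian bandwidth at which its distribution over $N$ neighbors has a prescribed perplexity $K$. Vladymyrov and Carreira-Perpiñán (2013) bracketed this bandwidth with two lower bounds and one upper bound on the precision. We prove all three, with their original constants, for every $1<K<N$ and any distances with a unique nearest neighbor. The proof consists of two substitutions into Gibbs' inequality, which is itself $\log x\le x-1$ summed over the neighbors. It does not differentiate the entropy or invoke any continuity theorem for it. We also show that the published extension of the upper bound to ties can fail when the nearest distance is tied, and we repair it.

---

Methods that learn from a neighborhood graph need a scale at which to compare points, and one scale rarely suits a whole dataset. Hinton & Roweis (2003) proposed choosing it point by point. Let a point lie at distances $d_1\le\dots\le d_N$ from its neighbors. For a precision $\beta=1/2\sigma^2$, define

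$$p_n(\beta)=\frac{e^{-\beta d_n^2}}{\sum_{k=1}^N e^{-\beta d_k^2}},\qquad H(\beta)=-\sum_{n=1}^N p_n(\beta)\log p_n(\beta). \tag{1}$$

Given a perplexity $K$, one takes the value of $\beta$ that solves

$$H(\beta)=\log K. \tag{2}$$

The resulting probabilities are known as *entropic affinities*.

Hinton & Roweis (2003) solved (2) by bisection. Vladymyrov & Carreira-Perpiñán (2013) obtained a much faster solver, whose safeguard is an explicit interval containing the root. This interval is the subject of their Theorem 1.1, which they prove in supplementary material. Van Assel et al. (2023) later characterized the affinities as the solution of a convex problem with entropy constraints.

In this paper we derive the interval by comparing $p(\beta)$ with two reference vectors. A uniform vector gives both lower bounds at once, and a vector concentrated on the nearest neighbor gives the upper bound. Section 1 states the theorem and section 2 proves it. Section 3 adapts the argument to ties and to tighter bounds. Section 4 relates it to earlier work.

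## 1. Bounds for entropic affinities

Logarithms are natural throughout. Write $\Delta_n^2=d_n^2-d_1^2$. We take $1<K<N$, since otherwise (2) has no positive root (unless all the distances are equal).

The upper bound involves a constant $q\in(0,1/4]$, defined by

$$2q\log\frac{N}{2q}=\log\min\big(\sqrt{2N},K\big). \tag{3}$$

There is exactly one such $q$. Indeed, on $(0,1/4]$ the left side has derivative $2\log\frac{N}{2eq}>0$, so it increases from $0$ to $\log\sqrt{2N}$. The constant called $p_1\in[3/4,1]$ in the original statement is $1-q$.

**Theorem 1.1** (Vladymyrov & Carreira-Perpiñán, 2013). *Let $1<K<N$ and $0\le d_1<d_2\le\dots\le d_N$, and set*

$$\beta_L=\max\left(\frac{N\log\frac NK}{(N-1)\Delta_N^2},\ \sqrt{\frac{\log\frac NK}{d_N^4-d_1^4}}\right), \tag{4}$$

$$\beta_U=\frac1{\Delta_2^2}\log\Big(\frac{1-q}{q}(N-1)\Big). \tag{5}$$

*Then $H(\beta)>\log K$ for $0<\beta\le\beta_L$, and $H(\beta)<\log K$ for $\beta\ge\beta_U$.*

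Since $H$ is continuous, (2) therefore has a positive root, and every positive root lies strictly between $\beta_L$ and $\beta_U$. The original theorem assumes that all distances are distinct, whereas we need only $d_1<d_2$. Section 3.2 treats the remaining case.

## 2. Proof of the bounds

Let $a$ be a probability vector and $b$ any vector, both with positive entries. Summing $a_n\log(b_n/a_n)\le b_n-a_n$ over $n$ gives Gibbs' inequality:

$$\sum_n a_n\log\frac1{a_n}\ \le\ \sum_n a_n\log\frac1{b_n}+\sum_n b_n-1. \tag{6}$$

Put $u_n=\beta\Delta_n^2$, so that $0=u_1\le\dots\le u_N$. Then $p_n=e^{-u_n}/Z$ with $Z=\sum_n e^{-u_n}\le N$, and $H(\beta)=\log Z+\sum_n p_nu_n$.

### 2.1. The lower bounds

Let $0<\beta\le\beta_L$. With $a$ uniform and $b=p$, inequality (6) reads $\log N\le\log Z+\frac1N\sum_n u_n$. Subtract $H(\beta)$, and use $p_n\ge e^{-u_n}/N$ and $1-e^{-u}<\min(1,u)$ for $u>0$:

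$$\log N-H(\beta)\le\sum_{n=2}^N\Big(\frac1N-p_n\Big)u_n\le\frac1N\sum_{n=2}^N(1-e^{-u_n})\,u_n<\frac{N-1}{N}\min(u_N,u_N^2). \tag{7}$$

If $\beta_L$ is the first entry in (4), then $\frac{N-1}{N}u_N\le\log\frac NK$. If it is the second, then $u_N^2\le\beta^2(d_N^4-d_1^4)\le\log\frac NK$. In either case (7) gives $H(\beta)>\log K$.

### 2.2. The upper bound

Let $\beta\ge\beta_U$, and let $\varepsilon=p_2+\dots+p_N$. Then $\varepsilon\le q$, because

$$\frac{\varepsilon}{1-\varepsilon}=\sum_{n=2}^N e^{-u_n}\le(N-1)e^{-\beta_U\Delta_2^2}=\frac q{1-q}. \tag{8}$$

Now apply (6) with $a=p$ and $b=\big(1,\frac q{N-1},\dots,\frac q{N-1}\big)$:

$$H(\beta)\le\varepsilon\log\frac{N-1}{q}+q\le q\log\frac{e(N-1)}{q}<q\log\frac{N^2}{4q^2}\le\log K. \tag{9}$$

The strict inequality holds because $4q\cdot e(N-1)<4(N-1)\le N^2$, and the last one is (3). This proves Theorem 1.1. ∎

## 3. Variations of the argument

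Nothing in this section is needed for Theorem 1.1.

### 3.1. Uniqueness of the root

It is well known that $H$ is strictly decreasing when $d_1<d_N$. This also follows from (6), which is strict for $a\ne b$. Let $0<\beta<\gamma$ and $\mu(\beta)=\sum_n p_n(\beta)d_n^2$. Applying (6) to $p(\beta)$ and $p(\gamma)$ in both orders gives

$$\frac{H(\gamma)-H(\beta)}{\beta}<\mu(\gamma)-\mu(\beta)<\frac{H(\gamma)-H(\beta)}{\gamma}.$$

As $1/\beta>1/\gamma$, this forces $H(\gamma)<H(\beta)$. Hence the root is unique.

### 3.2. Tied nearest neighbors

Vladymyrov & Carreira-Perpiñán (2013) remark that their bounds extend to ties if $\Delta_2^2$ is read as the first nonzero gap. Theorem 1.1 confirms this whenever $d_1<d_2$, but the remark can fail when $d_1=d_2$.

Take $N=3$, squared distances $(1,1,2)$ and $K=\sqrt6$. Then $q=1/4$ and the proposed bound is $\beta_U=\log6$. At this value $p=(6,6,1)/13$, so

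$$H(\beta_U)=\log13-\tfrac{12}{13}\log6>0.91>0.90>\log K.$$

A root exists, because $H$ decreases to $\log 2<\log K$, but it lies above $\beta_U$.

In general, if $m<N$ neighbors share the smallest distance, then $H$ decreases from $\log N$ to $\log m$. A positive root thus exists exactly when $m<K<N$, and the upper bound can be corrected over this whole range.

**Proposition 3.1.** *Let $0\le d_1=\dots=d_m<d_{m+1}\le\dots\le d_N$ and $m<K<N$. The conclusions of Theorem 1.1 hold with the same $\beta_L$, provided that $K$ is replaced by $K/m$ in (3) and $\Delta_2^2$ by $\Delta_{m+1}^2$ in (5).*

*Proof.* Section 2.1 uses only $d_1<d_N$. For $\beta\ge\beta_U$, let $\varepsilon=\sum_{n>m}p_n$. Then

$$\frac{\varepsilon}{1-\varepsilon}=\frac1m\sum_{n>m}e^{-u_n}\le\frac q{1-q},$$

so again $\varepsilon\le q$. Apply (6) with $a=p$, taking $b_n=1/m$ for $n\le m$ and $b_n=q/(N-1)$ for $n>m$. Estimating as in (9),

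$$H(\beta)\le\log m+\varepsilon\log\frac{N-1}{q}+q<\log m+\log\frac Km=\log K.\qquad∎$$

### 3.3. Tighter bounds

Return to the hypotheses of Theorem 1.1 and let $\beta^*$ be the root. Inequality (7) holds for every $\beta>0$. At $\beta^*$ it gives

$$\beta^*>\frac{\max(c,\sqrt c)}{\Delta_N^2}\ge\beta_L,\qquad\text{where } c=\frac N{N-1}\log\frac NK.$$

For the upper bound, replace $q$ in (5) by the solution $r\in(0,1-1/N)$ of

$$(1-r)\log\frac1{1-r}+r\log\frac{N-1}{r}=\log K, \tag{10}$$

and call the result $\bar\beta$. This solution exists and is unique, since the left side increases from $0$ to $\log N$ on that interval. At $\bar\beta$, the computation (8) gives $\varepsilon\le r$. Inequality (6) with $a=p$ and $b=\big(1-r,\frac r{N-1},\dots,\frac r{N-1}\big)$ then gives

$$H(\bar\beta)\le(1-\varepsilon)\log\frac1{1-r}+\varepsilon\log\frac{N-1}{r}\le\log K,$$

where the last step uses (10) and $\frac{N-1}{r}>\frac1{1-r}$.

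Thus $\beta^*\le\bar\beta$. Equality holds when $d_2=\dots=d_N$, for then $p(\bar\beta)=b$. So $\bar\beta$ is the smallest upper bound that depends only on $N$, $K$ and $\Delta_2^2$.

## 4. Discussion

Theorem 1.1 is due to Vladymyrov & Carreira-Perpiñán (2013), and we know of no independent proof. We did not have access to their supplementary material, so we cannot compare the two arguments line by line or rule out that individual steps coincide. The form of their bounds, however, points to three separate tools:

- The first entry of (4) is what Jensen's inequality for the partition function gives.
- The second entry follows from their formula $H'(\beta)=-\beta\operatorname{Var}_p(d_n^2)$, the mean value theorem and a bound on the variance.
- Equation (3) matches the continuity theorem $|H(p)-H(p')|\le\theta\log(N/\theta)$, valid for distributions on $N$ points with $\theta=\|p-p'\|_1\le1/2$ (Cover & Thomas, 2006, Theorem 17.3.3), when $p'$ is a point mass. Its restriction on $\theta$ would explain both the interval $[3/4,1]$ and the cap $\sqrt{2N}$.

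Our proof shortens that route in two places. First, it keeps the terms $-p_nu_n$ in (7), so one chain of inequalities yields both the linear and the quadratic bound. The derivative and variance estimates are then unnecessary. Second, it replaces the continuity theorem with one substitution into (6). What remains rests on a single inequality, proved above in one line.

The devices themselves are classical. The first sum in (7) is the symmetrized Kullback–Leibler divergence between $p$ and the uniform distribution. Bounding a divergence by its symmetrization when the likelihood ratio is bounded is an idea used by Dwork et al. (2010) in differential privacy; a similar estimate appears in Huang et al. (2014, Lemma 4.3). The two-level comparisons in sections 2.2 and 3.3 are forms of Fano's inequality (Cover & Thomas, 2006, section 2.10), and (8) is the usual tail estimate for a softmax. Our contribution is to combine these into a short proof of the whole bracket, and to draw the consequences in sections 3.2 and 3.3.

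## 5. Conclusion

For $1<K<N$ and a unique nearest neighbor, the bandwidth bounds for entropic affinities follow from two applications of Gibbs' inequality. When $m$ neighbors tie for nearest and $m<K<N$, the same argument works with the first nonzero gap, once $K$ is replaced by $K/m$ in the upper bound.
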